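\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Learning with Mixture of Stable Noise and Arbitrarily Located Outliers: Minimax Exponents and the Number of Harmless Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Ying proved that correntropy based regression learns at the rate $n^{-2/(2+s)}$, with $s$ the complexity index of the hypothesis space, when the noise is a mixture of symmetric stable laws with a common center. We let the outlying components have arbitrary, input-dependent locations, and determine the minimax exponent for every pair of symmetric stable laws and every contamination level $n^{-b}$. In Tukey's contaminated normal model, the exponent is given by exit probabilities of planar Brownian motion and changes its behavior at the variance ratio $2$. Up to this ratio, a location can be estimated at the parametric rate with only about $\sqrt n$ outliers, as in Huber's model and the mean-shift model. Above it, the threshold is $n^{1/(1+k)}$, where $k<1$ is the modulus of an explicit circular quadrilateral. For the variance ratio $100$, the threshold is about $n^{0.953}$. The corresponding threshold for nonparametric regression is also obtained. The optimal influence function is that of correntropy multiplied by a polynomial of degree $\mathcal{O}(\log n)$.
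\end{abstract}

\section{Introduction and Motivation}
Correntropy compares two random variables through the expected value of a Gaussian kernel \cite{LPP}. Maximizing it gives a regression method that is widely used on data with outliers. Feng and Ying \cite{FY} set out to explain this practice by modeling outliers with mixtures of symmetric stable distributions. In their theorems, all components of the mixture have the same center. This paper determines what can be learned when the outliers are located elsewhere.

\subsection{Formulating Regression with Shifted Outliers}
We observe an i.i.d.\ sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from the model $Y=f^\star(X)+\varepsilon$, where $f^\star$ lies in a hypothesis space $\cH$. Maximum correntropy criterion based regression (MCCR) minimizes over $\cH$ the empirical risk of the loss $\ell_\sigma(y)=\sigma^2(1-e^{-y^2/\sigma^2})$. The noise that motivates \cite{FY} is Tukey's contaminated normal distribution \cite{Tukey},
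\begin{equation}\label{tukey}
\varepsilon\sim(1-\lambda)\mathcal N(0,\sigma_1^2)+\lambda\,\mathcal N(\mu,\sigma_2^2),\qquad \sigma_2>\sigma_1 .
\end{equation}
If $\mu=0$ and the metric entropy of $\cH$ at radius $\eta$ is $\mathcal O(\eta^{-s})$, the squared error of MCCR is $\mathcal O(n^{-2/(2+s)})$ \cite{FY}. We call this the \emph{clean rate}. Here $\mu$ will be an unknown and unrestricted function of $x$, and the two Gaussians may be replaced by any symmetric stable laws. The target $f^\star$ is the center of the background component. In general it is neither the conditional mean nor the conditional median.

\subsection{Shifted Outliers in Statistical Learning}
The learning theory of MCCR treats the conditional mean \cite{FHSYS}, the conditional mode \cite{FFS}, and the center of symmetry \cite{FY}. Shifted outliers have been studied mostly for the estimation of a single location, where the following is known.
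\begin{itemize}
\item With arbitrary outliers, the minimax squared error is of order $n^{-1}+\lambda^2$ for small $\lambda$ \cite{Huber,CGR}. The parametric rate thus survives $\mathcal O(\sqrt n)$ outliers and no more. See \cite{DGKPX,LN} for recent work on regression.
\item With Gaussian outliers of arbitrary means and $\sigma_2=\sigma_1$, Kotekal and Gao \cite{KG} obtained the sharp rate. For small $\lambda$ it improves on the previous one by at most a logarithm, and the threshold is again $\sqrt n$. Diakonikolas et al.\ \cite{DIKL} treat shifted copies of a general background law, with sample complexity bounds that agree up to a polynomial.
\item The case $\sigma_2>\sigma_1$ appears in Jin and Cai \cite[Section 2.3]{JC}, the work closest to ours. They observed that wide components fade at high frequencies, so that an estimator based on the empirical characteristic function converges at some polynomial rate, under moment conditions on the outliers. They did not determine the best exponent. The minimax theory in \cite{CJ} concerns polynomially decaying Fourier transforms of the shifts.
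\end{itemize}

\subsection{Motivation and Contribution}
Three questions about \eqref{tukey} and its stable analogues remain.

\medskip
\noindent\textbf{Problem I: The optimal learning rate.} How fast can $f^\star$ be learned when symmetry no longer cancels the effect of the outliers?

\medskip
\noindent\textbf{Problem II: The number of harmless outliers.} How large may $\lambda$ be before the clean rate is lost? For a single location, is $\sqrt n$ outliers still the limit?

\medskip
\noindent\textbf{Problem III: The right loss.} Does MCCR remain optimal, and if not, how should it be changed?

\medskip
Let $\lambda$ be of order $n^{-b}$, $b\ge0$. Our answers are as follows.
\begin{itemize}
\item Theorem \ref{main} gives the minimax exponent for all pairs of symmetric stable laws, all $b\ge0$, and all $0\le s<2$. For instance, in \eqref{tukey} with any fixed $\lambda\in(0,1)$ and $r=\sigma_1^2/\sigma_2^2$, the minimax squared error is $n^{-2(1-r)/(2+s(1-r))+o(1)}$.
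\item Theorem \ref{threshold} shows that in \eqref{tukey} the clean rate is attainable for $b>b^\star$ and is lost by a power of $n$ for $b<b^\star$, where
\[
b^\star=\frac{2k}{(1+k)(2+s)} .
\]
Here $k=1$ if $\sigma_2^2\le2\sigma_1^2$. Otherwise $k<1$ is a conformal modulus, and $k\sim\pi^2r/2$ as $r\to0$. So the exponent $1/2$ in the number of harmless outliers can be exceeded exactly when $\sigma_2^2>2\sigma_1^2$.
\item MCCR has a bias of order at least $\lambda$ for every $\sigma$. In \eqref{tukey} with $b>0$, we reach the optimal exponent by multiplying its influence function by a polynomial. In all other cases it suffices to replace the Gaussian kernel by a band-pass kernel.
\end{itemize}

The band-pass estimator and the matching lower bound adapt the Fourier ideas of \cite{JC,CJ,KG,FY}. The main work concerns \eqref{tukey} with $b>0$. There we treat the variance of the Gaussian kernel as a complex variable, which turns the design of an influence function into an extremal problem for subharmonic functions. Convex duality and complex analysis were combined earlier, for other functional estimation problems, in \cite{PSW,PW}. The variance ratio $2$ also plays a role in the detection of sparse mixtures \cite{CJJ}.

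Section \ref{sec2} defines the noise and the quantities that enter the rates. Section \ref{sec3} states and proves the results. Section \ref{sec4} evaluates them in examples, and Section \ref{sec5} concludes.

\section{Shifted Mixture of Symmetric Stable Distributions and Its Invariants}\label{sec2}
For $0<\alpha\le2$ and $\gamma>0$, let $p_{\alpha,\gamma}$ be the density with characteristic function $\widehat p_{\alpha,\gamma}(\xi)=e^{-\gamma|\xi|^\alpha}$. It is smooth, positive, even and unimodal. For $\alpha<2$ it is of order $(1+|y|)^{-1-\alpha}$, and its derivative is $\mathcal O((1+|y|)^{-2-\alpha})$ \cite{Zol}. We fix a background law $p_1=p_{\alpha_1,\gamma_1}$ and an outlier law $p_2=p_{\alpha_2,\gamma_2}$.

\begin{definition}[Shifted Mixture]
A shifted mixture of level $\lambda$ is a density of the form
\[
(1-\lambda')\int_{(0,\gamma_1]}p_{\alpha_1,\gamma}\,G(\mathrm d\gamma)+\lambda'\,Q*p_2,
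\]
where $0\le\lambda'\le\lambda$, and $G$, $Q$ are probability measures on $(0,\gamma_1]$ and $\R$, respectively.
\end{definition}

Every mixture of symmetric $\alpha_2$-stable laws with arbitrary locations and scales at least $\gamma_2$ has the form $Q*p_2$. Thus $\gamma_1$ and $\gamma_2$ are only bounds on the true scales. The two laws are compared at high frequencies by
\[
r=\min\Big\{1,\ \lim_{\xi\to\infty}\frac{\gamma_1\xi^{\alpha_1}}{\gamma_2\xi^{\alpha_2}}\Big\}.
\]

We speak of \emph{Tukey's model} if $\alpha_1=\alpha_2=2$ and $\tau:=\gamma_2/\gamma_1>1$. In this model $r=1/\tau$, and we rescale so that $p_1=\phi_1$ and $p_2=\phi_\tau$, where $\phi_v(y)=(2\pi v)^{-1/2}e^{-y^2/(2v)}$. Two more invariants are then needed.

\begin{definition}[Exit Probabilities]
For $0\le t\le2$, let $\Gamma_t=\{v\in\mathbb C:|v-1|=1,\ \re v\le t\}$. Start a planar Brownian motion at $1$ and stop it when it meets $\Gamma_t$, the imaginary axis, or the line $\re v=\tau$. Let $\omega_0(t)$ and $\omega_2(t)$ be the probabilities that it stops on the imaginary axis and on the line $\re v=\tau$, respectively.
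\end{definition}

\begin{definition}[Modulus]\label{modulus}
If $\tau\le2$, put $k=1$. If $\tau>2$, the domain
\[
\Lambda=\{v\in\mathbb C:0<\re v<\tau,\ |v-1|>1\}
\]
is a quadrilateral symmetric about the real axis. Let $k\in(0,1)$ be the unique number for which $\Lambda$ maps conformally onto the upper half-plane, with the circle going to $(-1,1)$, the two imaginary half-axes to $\{1<|x|<1/k\}$, and the line $\re v=\tau$ to $\{|x|>1/k\}\cup\{\infty\}$. By symmetry, this map sends $v=2$ to $0$.
\end{definition}

\section{Regression with Shifted Mixture of Symmetric Stable Noise}\label{sec3}

\subsection{Notations and Assumptions}
The input $X$ takes values in a compact set $\mathcal X\subset\R^d$, and $\|\cdot\|_\rho$ is the $L^2$ norm for its distribution. Let $\mathcal N_2(\cH,\eta)$ be the supremum, over all empirical measures on $\mathcal X$, of the $L^2$ covering number of $\cH$ at radius $\eta$. Constants, including those hidden in $\lesssim$, may depend on the fixed parameters of the problem. They do not depend on $n$, on the confidence level, or on the unknown distribution.

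\begin{assumption}[Noise]\label{A1}
For every $x$, the density of $\varepsilon$ given $X=x$ is a shifted mixture of level $\lambda=\lambda_0n^{-b}$, where $0<\lambda_0<1$ and $b\ge0$. Its ingredients $\lambda'$, $G$, $Q$ may depend on $x$ in any measurable way.
\end{assumption}

\begin{assumption}[Complexity]\label{A2}
The space $\cH\subset C(\mathcal X)$ is compact, is bounded by $M$, and contains $f^\star$. Either $0<s<2$ and $\log\mathcal N_2(\cH,\eta)\lesssim\eta^{-s}$ for all $\eta>0$, or $s=0$ and $\cH$ consists of the constants in $[-M,M]$.
\end{assumption}

For lower bounds we take $X$ uniform on $[0,1]^d$ and $\cH=\cH_s$. Here $\cH_s$ is a H\"older ball of order $d/s$ if $s>0$, and $\cH_0$ is the class of constants. These spaces satisfy Assumption \ref{A2}.

We call Tukey's model with $b>0$ the \emph{sparse Gaussian case}. Put
\[
\beta_0=\frac1{2+s},\qquad \Theta(\omega_0,\omega_2)=\frac{1-\omega_2+b(\omega_0+2\omega_2)}{2+s(1-\omega_2)},
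\]
and define
\begin{equation}\label{exponent}
\beta^\star=\begin{cases}
\min\big\{\beta_0,\ \inf_{0\le t\le2}\Theta(\omega_0(t),\omega_2(t))\big\}&\text{in the sparse Gaussian case},\\[2pt]
\min\big\{\beta_0,\ \Theta(0,r)\big\}&\text{in all other cases}.
\end{cases}
\end{equation}
With a candidate exponent $\beta$ we associate
\[
a=\frac{1-(2+s)\beta}{2},\qquad \mathbf c(\beta)=(c_0,c_1,c_2)=\Big(a+\frac b2,\ a,\ b-\beta\Big).
\]
Then $(n^{2a}/n)^{2/(2+s)}=n^{-2\beta}$, and direct calculation gives
\begin{equation}\label{linear}
\beta\le\beta_0\iff a\ge0,\qquad
\beta\le\Theta(\omega_0,\omega_2)\iff c_0\omega_0+c_1(1-\omega_0-\omega_2)+c_2\omega_2\ge0 .
\end{equation}

\subsection{Minimax Learning Rates}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(a)] For every $\beta<\beta^\star$ there is an estimator $f_{\mathbf z}\in\cH$ such that, for any $0<\delta<1$, with confidence $1-\delta$,
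\[
\|f_{\mathbf z}-f^\star\|_\rho^2\lesssim\log(2/\delta)\,n^{-2\beta}.
\]
\item[(b)] For every $\beta>\beta^\star$ and all large $n$, every estimator $\widehat f$ satisfies
\[
\sup\E\|\widehat f-f^\star\|_\rho^2\gtrsim n^{-2\beta}.
\]
The supremum is over $f^\star\in\cH_s$ and the two-component noise densities $(1-\lambda)p_1+\lambda p_2(\cdot-\mu(x))$ with $\mu$ measurable.
\end{itemize}
\end{theorem}

The minimax risk over $\cH_s$ is therefore $n^{-2\beta^\star+o(1)}$. If $r=1$, then $\beta^\star=\min\{\beta_0,b\}$, so the price is $\lambda^2$ up to $n^{o(1)}$, as in Huber's model. If $r=0$, then $\beta^\star=\beta_0$, even when most observations are outliers. If $0<r<1$ and the laws are not Gaussian, then $\beta^\star=\beta_0$ exactly when $b\ge\beta_0$. Theorem \ref{threshold} will show that Tukey's model behaves differently.

\subsection{Influence Functions and Complex Variances}\label{complex}
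This subsection concerns the sparse Gaussian case. For an odd real function $g$ with $\int g^2(1+y^2)^{-1}\dd y<\infty$, put
\[
F_g(v)=\int_\R g(y)\,\frac yv\,\phi_v(y)\dd y,\qquad\re v>0 .
\]
This function is holomorphic, and $F_g(v)=(g*\phi_v)'(0)$ for real $v$. By the identity theorem,
\begin{equation}\label{shift}
F_{g*\phi_\tau}(v)=F_g(v+\tau).
\end{equation}
For $v>0$, the heat equation gives $(g*\phi_v)(u)=\sum_{j\ge0}2^jF_g^{(j)}(v)u^{2j+1}/(2j+1)!$. Suppose that $F_g$ extends holomorphically to the closed disk of radius $\eta$ about $v$ and is bounded there by $K$. Cauchy's estimates and $2^jj!/(2j+1)!\le1/j!$ then yield
\begin{equation}\label{taylor}
|(g*\phi_v)(u)-uF_g(v)|\le K|u|\,(e^{u^2/\eta}-1).
\end{equation}

Three features of an influence function $g$ matter: its overall size, its variance under the background, and its bias under the outliers. They will correspond to the size of $F_g$ on
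\[
\Omega_0=\{\re v>0\},\qquad\Omega_1=\{|v-1|<1\}=\{\re(1/v)>1/2\},\qquad\Omega_2=\{\re v>\tau\}.
\]
Note that $\Omega_1$ and $\Omega_2$ are at positive distance exactly when $\tau>2$. For $\mathbf c\in\R^3$, let $\cU(\mathbf c)$ be the set of subharmonic functions $U$ on $\Omega_0$ with $U\le c_i$ on $\Omega_i$ for $i=0,1,2$. These bounds extend to $\overline\Omega_i\cap\Omega_0$, because a disk or a half-plane is non-thin at its boundary points. For this and other standard facts of potential theory we refer to \cite{Ransford}.

\begin{lemma}\label{extremal}
If some $U\in\cU(\mathbf c(\beta))$ has $U(1)\ge0$, then $\beta\le\beta^\star$. Conversely, if $\beta\le\beta^\star$, there is a continuous $U\in\cU(\mathbf c(\beta))$ with $U(1)\ge0$.
\end{lemma}

\begin{proof}
Let $S_t=\{0<\re v<\tau\}\setminus\Gamma_t$. Let $H_t$ be the bounded harmonic function on $S_t$ with boundary values $c_0$ on the imaginary axis, $c_1$ on $\Gamma_t$, and $c_2$ on $\re v=\tau$, apart from finitely many points. By \eqref{linear}, $\beta\le\beta^\star$ means that $c_1\ge0$ and $H_t(1)\ge0$ for all $t$. Every $U\in\cU(\mathbf c)$ satisfies $U(1)\le c_1$, and $U(1)\le H_t(1)$ by the extended maximum principle. This proves the first claim.

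Now let $\beta\le\beta^\star$. If $c_2\ge0$, take $U=0$. Otherwise $c_2<0\le c_1\le c_0$, and we let $U$ be the pointwise supremum of $\cU(\mathbf c)$. Its upper semicontinuous regularization is subharmonic and obeys the three bounds, since the $\Omega_i$ are open. Hence $U\in\cU(\mathbf c)$. Also $U\ge c_2$, with equality on $\overline\Omega_2$. It remains to show that $U$ is continuous and equals $H_t$ on $S_t$ for some $t$.

We use polarization. Take distinct $v',v''\in\partial\Omega_1$ with $0<\re v'\le\re v''$. Let $\iota$ be the reflection in their perpendicular bisector, and let $\Pi$ be the open side of the bisector that contains $v'$. For $v\in\Pi$ we have $|\iota v-1|=|v-1|$ and $\re\iota v\ge\re v$. So $\iota(\Pi\cap\Omega_i)\subset\Omega_i$ for each $i$. By the gluing lemma, the function equal to $\max\{U,U\circ\iota\}$ on $\Pi\cap\Omega_0$ and to $U$ elsewhere belongs to $\cU(\mathbf c)$. Maximality gives $U(v')\ge U(v'')$. The set $\{v\in\partial\Omega_1\setminus\{0\}:U(v)=c_1\}$ is relatively closed by upper semicontinuity. It therefore equals $\Gamma_t\setminus\{0\}$ for some $t\in[0,2]$, and $t<\tau$ because $c_2<c_1$.

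Every point of $S_t$ has a neighborhood that either misses $\partial\Omega_1$ or on which $U<c_1$. In both cases, the Poisson modification of $U$ on a small disk stays in $\cU(\mathbf c)$. So $U$ is harmonic on $S_t$.

On $\overline\Omega_2$ the upper semicontinuous function $U$ takes its minimum value, so it is continuous at these points. Near a point of $\Gamma_t\setminus\{0\}$, its Riesz measure is carried by $\Gamma_t$, where $U$ is constant. The continuity principle \cite[Theorem 3.1.3]{Ransford} states that a potential is continuous wherever its restriction to the support of its measure is continuous. Thus $U$ is continuous on $\Omega_0$. Finally, for real $y\ne0$ and large $C$, the function $c_0-C\re\sqrt{v-\mathrm iy}$ lies in $\cU(\mathbf c)$, so $U(v)\to c_0$ as $v\to\mathrm iy$. Hence $U=H_t$ on $S_t$, and $U(1)\ge0$.
\end{proof}

The next lemma turns a subharmonic function into an influence function.

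\begin{lemma}\label{influence}
Let $U\in\cU(\mathbf c)$ be continuous, with $U(v_1)\ge0$ for some real $v_1\ge1$, and let $\theta>0$. There is $q\in(0,1/2)$ such that, for all large $n$, some function $\psi$ equal to $e^{-y^2/2}$ times an odd real polynomial of degree $\mathcal O(\log n)$ satisfies
\begin{align}
&|\psi(y)|+|\psi'(y)|\lesssim\min\big\{n^{c_0+\theta},\ (1+n^{c_1+\theta})e^{qy^2/2}\big\},\qquad
\|\psi*\phi_\tau\|_\infty\lesssim n^{c_2+\theta},\label{sizes}\\
&(\psi*\phi_v)(u)\ge u/4\qquad\text{for }0<v\le1,\ 0\le u\le1/\log n.\label{slope}
\end{align}
\end{lemma}

\begin{proof}
We use the coordinate $z=(v-1)/(v+1)$. It takes $\Omega_0$ to the unit disk $D_0$, and $\Omega_1,\Omega_2$ to disks $D_1\ni0$ and $D_2$ that touch the unit circle at $-1$ and $1$. It takes $v_1$ to a point $z_1\in[0,1)$. We regard $U$ as a function of $z$.

\emph{Step 1: from $U$ to a polynomial.} For $\varrho<1$, the function $\widetilde U(z)=U(\varrho z)-U(\varrho z_1)$ is continuous and subharmonic on $|z|<1/\varrho$. We claim that $\widetilde U\le c_i+\theta/4$ on $\overline D_i$ when $\varrho$ is close to $1$. This is clear for $i=0$. For $i=2$, fix a real $\varrho_0\in D_2$. Then $\varrho_0z\in D_2$ for all $z$ in a neighborhood of $1$. By convexity, $\varrho z\in\overline D_2$ for all $z\in\overline D_2$ in this neighborhood and all $\varrho\in[\varrho_0,1)$. The rest of $\overline D_2$ is compact in $D_0$, and $U(\varrho z)\to U(z)$ uniformly there. The case $i=1$ is the same.

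Fix such a $\varrho$. Choose $\eta>0$ so that $\widetilde U$ is defined and at most $c_i+\theta/3$ within distance $2\eta$ of $\overline D_i$. Let $D_i'$ be the closed $\eta$-neighborhood of $\overline D_i$.

The Ohsawa--Takegoshi theorem \cite{OT} states that, for any subharmonic $\varphi$ on a disk containing $z_1$ with $\varphi(z_1)=0$, there is a holomorphic $h$ with $h(z_1)=1$ and $\int|h|^2e^{-\varphi}\le C$, where $C$ depends only on the disk. Apply it to $\varphi=j\widetilde U$. The mean value inequality gives $|h|^2\le C\eta^{-2}e^{j(c_i+\theta/3)}$ on $D_i'$. Fix $j$ so large that this is less than $e^{j(c_i+\theta/2)}$. By Taylor approximation we may take $h$ to be a polynomial. Then $P(z)=h(z)\overline{h(\bar z)}$ is a real polynomial, independent of $n$, with
\[
P\ge0\text{ on }\R,\qquad P(z_1)=1,\qquad|P|\le e^{j(c_i+\theta/2)}\text{ on }D_i' .
\]

\emph{Step 2: amplification.} Let $N=\lceil j^{-1}\log n\rceil$ and
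\[
m(z)=\int_z^1P(w)^N\dd w\Big/\int_0^1P(w)^N\dd w .
\]
For $x\in[-1,0]$ put $P_x=\max_{[x,1]}P\ge1$. As $P$ is locally Lipschitz, $\int_x^1P^N\gtrsim P_x^N/N$, and $|P(z)|^N\lesssim P_x^N$ for $|z-x|\le4/N$. Hence
\begin{equation}\label{local}
m(x)\ge1,\qquad|m(z)|\lesssim m(x)\qquad\text{for }x\in[-1,0],\ |z-x|\le4/N .
\end{equation}
Moreover, the denominator of $m$ is $\gtrsim1/N$, and $m(1)=0$, $m(0)=1$. Integrating along segments, we get
\begin{equation}\label{global}
|m|\lesssim n^{c_0+\theta}\text{ on }D_0',\qquad|m-1|\lesssim n^{c_1+\theta}\text{ on }D_1',\qquad|m|\lesssim n^{c_2+\theta}\text{ on }D_2' .
\end{equation}

\emph{Step 3: from $m$ to $\psi$.} For odd $g\in L^2(\R)$, write $m_g(z)=(1+v)^{3/2}F_g(v)$. Let $h_l(y)=yL_l^{(1/2)}(y^2)e^{-y^2/2}$, where $L_l^{(1/2)}$ is the Laguerre polynomial. The $h_l$ are multiples of the odd Hermite functions. They form an orthogonal basis of the odd part of $L^2(\R)$, with $\|h_l\|_2^2=\Gamma(l+3/2)/l!$. The generating function $\sum_lL_l^{(1/2)}(x)t^l=(1-t)^{-3/2}e^{-xt/(1-t)}$, at $t=-z$, gives
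\[
m_g(z)=\frac2{\sqrt\pi}\sum_{l\ge0}(-1)^l\langle g,h_l\rangle z^l .
\]
So $m=m_\psi$ for a function $\psi$ of the stated form. The normalized Hermite functions and their derivatives are bounded by a power of their index. Cauchy's estimates therefore show that, for a smooth $g$ whose $m_g$ extends holomorphically to $|z|\le R$ with $R>1$,
\begin{equation}\label{hermite}
\|g\|_\infty+\|g'\|_\infty\le C_R\sup_{|z|\le R}|m_g(z)| .
\end{equation}

Let $\Phi_1$ and $\Phi_2$ be the M\"obius maps $1/v\mapsto1/v+q'$ and $v\mapsto v+\tau$, written in the coordinate $z$. The definition of $F_g$ and \eqref{shift} give
\[
m_{\psi e^{-q'y^2/2}}(z)=\frac{m(\Phi_1(z))}{(1+q'(1+z)/2)^{3/2}},\qquad
m_{\psi*\phi_\tau}(z)=\frac{m(\Phi_2(z))}{(1+\tau(1-z)/2)^{3/2}} .
\]
We have $\Phi_2(\overline D_0)=\overline D_2$, and $\Phi_1(\overline D_0)=\overline D_1$ when $q'=1/2$. Choose $q'<1/2$ close to $1/2$ and $R>1$ close to $1$. Then the disk $|z|\le R$ lies in $D_0'$, it is mapped into $D_i'$ by $\Phi_i$, and both denominators are holomorphic and nonzero on it. Now \eqref{global} and \eqref{hermite} give \eqref{sizes} for any $q\in(q',1/2)$.

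Finally, $F_\psi(v)=(1+v)^{-3/2}m(z)$ extends to $\re v>-1$. For $0<v\le1$, \eqref{local} shows that $F_\psi(v)\ge2^{-3/2}$ and that $|F_\psi|\lesssim F_\psi(v)$ within distance $1/N$ of $v$. Since $N/\log^2n\to0$, \eqref{taylor} with $\eta=1/N$ gives \eqref{slope}.
\end{proof}

\begin{remark}
The constant polynomial $m=1$ corresponds to $\psi_0(y)=ye^{-y^2/2}$, which is $\ell_\sigma'/2$ for $\sigma^2=2$. The function $\psi$ is a linear combination of $\ell_\sigma'$ and its first $\mathcal O(\log n)$ derivatives with respect to the scale parameter.
\end{remark}

\subsection{Performance of the Estimators}
Our estimators compare hypotheses in pairs, in the manner of \cite{BBS}. Let $\Psi(y,u)$ be continuous and odd in $u$, and set
\begin{equation}\label{estimator}
\mathcal T_{\mathbf z}(f,h)=\frac1n\sum_{i=1}^n\Psi\Big(y_i-\frac{f(x_i)+h(x_i)}2,\ h(x_i)-f(x_i)\Big),\qquad
f_{\mathbf z}\in\arg\min_{f\in\cH}\max_{h\in\cH}\mathcal T_{\mathbf z}(f,h).
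\end{equation}
When $\Psi(y,u)=\ell(y+u/2)-\ell(y-u/2)$, this is empirical risk minimization with the loss $\ell$.

\begin{lemma}\label{oracle}
Let Assumption \ref{A2} hold, and put $\zeta(y,u)=\Psi(y+u/2,u)$. Suppose that there are $V\ge1$, $B\ge0$, $\kappa>0$ and a positive function $L$ such that, for $|u|,|u'|\le2M$,
\begin{gather*}
|\zeta(y,u)|\le V^2,\qquad|\zeta(y,u)-\zeta(y,u')|\le L(y)|u-u'|,\qquad\E[L(\varepsilon)^2\mid X]\le V^2,\\
\E[\zeta(\varepsilon,u)\mid X]\ge\kappa u^2-B|u| .
\end{gather*}
Then, with confidence $1-\delta$ and with a constant independent of $V$ and $B$,
\[
\|f_{\mathbf z}-f^\star\|_\rho^2\lesssim\log(2/\delta)(V^2/n)^{2/(2+s)}+B^2 .
\]
\end{lemma}

\begin{proof}
We use the standard tools of empirical process theory \cite{GN}. Let $\eta_n=(V^2/n)^{1/(2+s)}$. We may assume $\eta_n\le1$. Put $g_f=\zeta(\varepsilon,(f^\star-f)(X))$ and write $\E_n$ for the empirical mean. Then $\mathcal T_{\mathbf z}(f,f^\star)=\E_ng_f$, $g_{f^\star}=0$, and $\E g_f^2\le V^2\|f-f^\star\|_\rho^2$.

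For $\eta\ge\eta_n$, let $\mathcal G=\{g_f:\|f-f^\star\|_\rho\le\eta\}$, and let $R$ be its expected Rademacher average. We claim that $R\lesssim\eta_n\eta$. Write $\widehat L^2=\E_nL(\varepsilon)^2$ and $\widehat\sigma^2=\sup_{\mathcal G}\E_ng^2$.

If $s=0$, the empirical covering number of $\mathcal G$ at radius $t$ is at most $1+2\widehat L\eta/t$, and Dudley's integral gives the claim. If $s>0$, the entropy bound for $\cH$ extends to all finitely supported probability measures by rational approximation of the weights. With weights proportional to $L(\varepsilon_i)^2$, it shows that the empirical entropy of $\mathcal G$ at radius $t$ is $\lesssim(\widehat L/t)^s$. Symmetrization and contraction give $\E\widehat\sigma^2\lesssim V^2(\eta^2+R)$. By Dudley's integral and H\"older's inequality,
\[
R\lesssim n^{-1/2}\,\E\big[\widehat L^{s/2}\widehat\sigma^{1-s/2}\big]\lesssim\eta_n^{1+s/2}(\eta^2+R)^{(2-s)/4}\le\eta_n(\eta^2+R)^{1/2},
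\]
which proves the claim.

Since $V^2/n\le\eta_n^2$, Talagrand's inequality gives $\sup_{\mathcal G}|(\E_n-\E)g|\lesssim\eta_n\eta(1+\sqrt x)+\eta_n^2x$ with confidence $1-e^{-x}$. Take $\eta=2^j\eta_n$ and $x=j+\log(2/\delta)$ for $j\ge0$. With confidence $1-\delta$, for all $f\in\cH$,
\begin{equation}\label{uniform}
|(\E_n-\E)g_f|\le\frac\kappa4\|f-f^\star\|_\rho^2+C\log(2/\delta)\eta_n^2 .
\end{equation}
On this event $\mathcal T_{\mathbf z}(f,f^\star)\ge\frac\kappa2\|f-f^\star\|_\rho^2-E$ for all $f$, where $E=C\log(2/\delta)\eta_n^2+B^2/\kappa$. As $\mathcal T_{\mathbf z}$ is antisymmetric, $\max_h\mathcal T_{\mathbf z}(f^\star,h)\le E$. Hence $\mathcal T_{\mathbf z}(f_{\mathbf z},f^\star)\le E$, and $\|f_{\mathbf z}-f^\star\|_\rho^2\le4E/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Since $\cH$ is bounded, it suffices to consider large $n$.

\emph{The sparse Gaussian case.} Let $\psi$ be given by Lemma \ref{influence} for some $\mathbf c$ and $\theta$. Put $t_n=n^{-b/2}$ and
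\[
\chi(u)=u\min\{1,(2-|u|/t_n)_+\},\qquad\Psi(y,u)=\chi(u)\psi(y)+(u-\chi(u))\psi_0(y).
\]
So $\psi$ is used where the two hypotheses are close, and ordinary correntropy is used elsewhere. The function $\chi$ is $2$-Lipschitz and bounded by $t_n$, and $0\le\chi(u)/u\le1$.

We check the hypotheses of Lemma \ref{oracle}. For $0\le u\le2t_n$, \eqref{sizes} and \eqref{slope} give
\[
\E[\psi(\varepsilon+u/2)\mid X]\ge(1-\lambda_0)u/8-C\lambda n^{c_2+\theta}.
\]
We have $|\psi_0|\le1$, $(\psi_0*\phi_v)(u)=(1+v)^{-3/2}ue^{-u^2/(2+2v)}$, and $\lambda=o(t_n)$. So $\E[\psi_0(\varepsilon+u/2)\mid X]\gtrsim u$ for $t_n\le u\le2M$. Negative $u$ are symmetric. For the Lipschitz bound take $L(y)=C(1+\sup_{|w-y|\le1}(|\psi(w)|+|\psi'(w)|))$. To bound its second moment, use the weighted bound in \eqref{sizes} for the background, which is possible because $q<1/2$, and the uniform bound for the outliers. Also $|\zeta|\lesssim1+t_nn^{c_0+\theta}$. Thus Lemma \ref{oracle} applies with a constant $\kappa$ and
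\begin{equation}\label{VB}
V\lesssim1+n^{c_1+\theta}+n^{c_0-b/2+\theta},\qquad B\lesssim n^{c_2-b+\theta}.
\end{equation}
By Lemma \ref{extremal} we may take $\mathbf c=\mathbf c(\beta^\star)$. Then $V\lesssim n^{a+\theta}$ and $B\lesssim n^{-\beta^\star+\theta}$. The squared error is $\lesssim\log(2/\delta)n^{-2\beta^\star+2\theta}$, and $\theta>0$ is arbitrary.

\emph{All other cases.} For a frequency $T\ge0$, we minimize the empirical risk of the loss induced by a band-pass kernel,
\[
\ell(y)=\frac1{\widehat p_1(T+1)}\int_T^{T+1}(1-\cos\xi y)\dd\xi .
\]
Here $\zeta(y,u)=\ell(y+u)-\ell(y)$. The characteristic function of the background is real and at least $\widehat p_1$. So for $|u|\le2M$, the mean of $\zeta(\cdot,u)$ under the background is at least
\[
\int_T^{T+1}(1-\cos\xi u)\dd\xi\ge1-\Big|\frac{\sin(u/2)}{u/2}\Big|\gtrsim u^2 .
\]
Let $V=2(T+1)/\widehat p_1(T+1)$. Then $|\zeta|\le V$, $\|\ell'\|_\infty\le V$, and $\|\ell'*p_2\|_\infty\le V\widehat p_2(T)$. Lemma \ref{oracle} applies with $B=\lambda V\widehat p_2(T)$.

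If $\beta^\star\le b$, which is always so when $r=1$, take $T=0$. Otherwise let $A=(\beta^\star-b)/(1-r)$ and define $T$ by $\widehat p_2(T)=n^{-A}$. By \eqref{linear} at $\beta=\beta^\star$, we have $rA\le a$. Hence $V=n^{rA+o(1)}\le n^{a+o(1)}$ and $B=n^{-\beta^\star+o(1)}$. This completes the proof of part (a).
\end{proof}

\subsection{Optimality of the Learning Rates}
For the lower bound we show that outliers can imitate a small shift of the background. Put
\[
\Delta_u=p_1(\cdot-u)-p_1(\cdot+u),\qquad W(y)=p_1(y)+\frac\lambda{1+y^2},\qquad\|g\|_*^2=\int\frac{g^2}W .
\]
We have $\sup_{|h|\le1}\int p_1'(y+h)^2/p_1(y)\dd y<\infty$, by the tail bounds of Section \ref{sec2} or, for the Gaussian, by direct calculation. So $u\mapsto\Delta_u$ is Lipschitz on $[0,1]$ for $\|\cdot\|_*$, uniformly in $n$.

\begin{lemma}\label{imitate}
Let $\beta>\beta^\star$. For all large $n$ and all $0\le u\le n^{-\beta}$, there is an odd signed measure $\nu$ of total variation $\|\nu\|\le1$ such that
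\[
\|(1-\lambda)\Delta_u-\lambda\,\nu*p_2\|_*\le n^{-\beta-a}.
\]
\end{lemma}

\begin{proof}
If $a<0$, take $\nu=0$. Assume from now on that $a\ge0$.

\emph{The sparse Gaussian case.} Suppose that the claim fails for infinitely many $n$, at $u=u_n>0$. In the Hilbert space of odd functions with norm $\|\cdot\|_*$, separate $(1-\lambda)\Delta_u$ from the convex set of all $\lambda\nu*\phi_\tau$ with $\nu$ odd, finitely supported and $\|\nu\|\le1$. We obtain an odd $g\neq0$ with
\[
2(1-\lambda)(g*\phi_1)(u)\ge n^{-\beta-a}\Big(\int g^2W\Big)^{1/2}+\lambda\|g*\phi_\tau\|_\infty .
\]
Normalize $g$ so that $(g*\phi_1)(u)=n^{-\beta}$. With $\mathbf c=\mathbf c(\beta)$, this gives
\[
\int\frac{g^2}{1+y^2}\lesssim n^{2c_0},\qquad\int g^2\phi_1\lesssim n^{2c_1},\qquad\|g*\phi_\tau\|_\infty\lesssim n^{c_2}.
\]
It follows that $|F_g|\le C_Kn^{c_i}$ on each compact $K\subset\Omega_i$. For $i=0,1$ this is the Cauchy--Schwarz inequality, since $\int y^2|\phi_v|^2/\phi_1<\infty$ when $\re(1/v)>1/2$. For $i=2$ it follows from \eqref{shift}. On the other hand, \eqref{taylor} and $u\le n^{-\beta}\le1$ give
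\[
\sup_{|v-1|\le\eta}|F_g(v)|\ge e^{-1/\eta}\qquad\text{for }0<\eta<1 .
\]

Consider the subharmonic functions $U_n=\log|F_g|/\log n$ on $\Omega_0$. They are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly. By \cite[Theorem 4.1.9]{Hormander}, a subsequence of any such sequence converges in $L^1_{\rm loc}$ to a subharmonic $U$, with $\limsup_n\sup_KU_n\le\sup_KU$ for compact $K$. Thus $U\le c_i$ almost everywhere on $\Omega_i$, and then everywhere on $\Omega_i$ by the sub-mean value inequality. Also $\sup_{|v-1|\le\eta}U\ge0$ for every $\eta$, so $U(1)\ge0$ by upper semicontinuity. Lemma \ref{extremal} gives $\beta\le\beta^\star$, a contradiction.

\emph{All other cases.} Here $\beta>\Theta(0,r)$, that is, $a(1-r)<(\beta-b)r$. In particular $r>0$ and $\beta>b$. For $T\ge1$, let $\chi_T$ be an even smooth function equal to $1$ on $[-T,T]$ and to $0$ outside $[-T-1,T+1]$, with $C^2$ norm bounded in $T$. Define a real odd function $\nu$ by
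\[
\widehat\nu=\frac{1-\lambda}\lambda\cdot\frac{\chi_T\widehat\Delta_u}{\widehat p_2},\qquad\text{where }\widehat\Delta_u(\xi)=2\mathrm i\sin(u\xi)\widehat p_1(\xi).
\]
The residual $g=(1-\lambda)\Delta_u-\lambda\nu*p_2$ has Fourier transform $(1-\lambda)(1-\chi_T)\widehat\Delta_u$. Because of the factor $\sin(u\xi)$, the derivative of $\widehat\nu$ is bounded near $0$. Plancherel's formula gives, in terms of Sobolev norms,
\[
\|\nu\|\lesssim\|\widehat\nu\|_{H^1}\lesssim\frac u\lambda\,T^C\sup_{|\xi|\le T+1}\frac{\widehat p_1(\xi)}{\widehat p_2(\xi)},\qquad
\int g^2(1+y^2)^2\lesssim\|\widehat g\|_{H^2}^2\lesssim u^2T^C\,\widehat p_1(T)^2 .
\]

If $r=1$, the ratio $\widehat p_1/\widehat p_2$ is bounded. Take $T=(\log n)^{2/\alpha_1}$. Then $\|\nu\|\le n^{b-\beta+o(1)}$, and $\|g\|_*$ decays faster than any power of $n$.

If $r<1$, then $\alpha_1=\alpha_2$, and either $\alpha_1<2$ or $b=0$. In both cases $W\gtrsim(1+y^2)^{-2}$. Choose $A$ with $a/r<A<(\beta-b)/(1-r)$, and define $T$ by $\widehat p_2(T)=n^{-A}$. For large $n$, we get $\|\nu\|\le n^{b-\beta+(1-r)A+o(1)}\le1$ and $\|g\|_*\le n^{-\beta-rA+o(1)}\le n^{-\beta-a}$.
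\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
For $0\le u\le n^{-\beta}$, take $\nu=\nu^+-\nu^-$ from Lemma \ref{imitate}. As $\Delta_u$ is continuous in $u$, we can make $\nu$ piecewise constant in $u$ at the cost of a factor $2$ in the bound. With $\mathsf C$ the standard Cauchy law, define the probability densities
\[
P_u^\pm=(1-\lambda)p_1(\cdot\mp u)+\lambda\big[\nu^\mp+(1-\|\nu\|/2)\mathsf C\big]*p_2 .
\]
Their difference is the residual in Lemma \ref{imitate}. Their sum is $\gtrsim W$, since $p_1$ is positive, continuous and unimodal, and $\mathsf C*p_2\gtrsim(1+y^2)^{-1}$. So their squared Hellinger distance is $\lesssim n^{-2\beta-2a}=n^{s\beta-1}$.

Divide $[0,1]^d$ into $J=\lceil n^{s\beta/d}\rceil^d$ equal cubes. If $s>0$, let $u(x)\ge0$ consist of one rescaled smooth bump in each cube, with height a small multiple of $J^{-1/s}$. If $s=0$, let $u$ be a small multiple of $n^{-\beta}$. Then $u\le n^{-\beta}$ and $\|u\|_\rho^2\gtrsim n^{-2\beta}$. For each choice of one sign per cube, let $f^\star=\pm u\in\cH_s$, and let $Y$ given $X=x$ have density $P^\pm_{u(x)}$.

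Changing one sign moves the law of an observation by $\lesssim n^{s\beta-1}/J\le1/n$ in squared Hellinger distance. The Hellinger affinity between the two laws of the sample is therefore bounded below. Assouad's lemma \cite{Tsybakov} gives a maximal risk $\gtrsim n^{-2\beta}$.

The noise used so far has the form $(1-\lambda)p_1+\lambda Q_x*p_2$. To reduce it to two components, divide $[0,1]^d$ into $K$ cells of equal volume, and attach an independent uniform variable to each cell. Let $\mu(x)$ be the quantile of $Q_x$ at the variable attached to the cell of $x$. Unless two inputs share a cell, the sample generated with this random $\mu$ has the same law as before. The exceptional probability is at most $n^2/K$. Estimators may be truncated to $[-M,M]$, so the loss is bounded, and letting $K\to\infty$ completes the proof.
\end{proof}

\subsection{The Number of Harmless Outliers}
We now locate the contamination level at which Tukey's model starts to affect the rate. Below this level the clean rate holds with no additional factor in $n$.

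\begin{theorem}\label{threshold}
Consider Tukey's model under Assumptions \ref{A1} and \ref{A2}, and let $b^\star=\frac{2k}{(1+k)(2+s)}$.
\begin{itemize}
\item[(a)] If $b>b^\star$, there is an estimator of the form \eqref{estimator} such that, for any $0<\delta<1$, with confidence $1-\delta$,
\[
\|f_{\mathbf z}-f^\star\|_\rho^2\lesssim\log(2/\delta)\,n^{-\frac2{2+s}} .
\]
\item[(b)] If $b<b^\star$, then $\beta^\star<\beta_0$. Hence the minimax risk over $\cH_s$ exceeds the clean rate by a power of $n$.
\end{itemize}
\end{theorem}

For $s=0$, the critical number of outliers is $n^{1-b^\star}=n^{1/(1+k)}$.

\begin{proof}
If $b\ge\beta_0$, the band-pass loss with $T=0$ has $V\lesssim1$ and $B\lesssim\lambda$, which gives (a). If $b=0$, then (b) follows from $\Theta(0,r)<\beta_0$. So let $0<b<\beta_0$, and put $\mathbf c=\mathbf c(\beta_0)=(b/2,\,0,\,b-\beta_0)$.

For $\tau>2$, let $H$ be the bounded harmonic function on $\Lambda$ with values $0$ on the circle, $c_0$ on the imaginary axis, and $c_2$ on $\re v=\tau$. In the half-plane of Definition \ref{modulus}, it is the Poisson integral of the even function $c(y)$ that equals $0$, $c_0>0$ and $c_2<0$ on $(0,1)$, $(1,1/k)$ and $(1/k,\infty)$. It extends harmonically across $(-1,1)$, where its inner normal derivative is
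\[
D(x)=\frac1\pi\int_1^\infty\frac{c(y)}{y^2}\,J_x(y)\dd y,\qquad J_x(y)=(1-x/y)^{-2}+(1+x/y)^{-2}.
\]
In particular,
\[
D(0)=\frac2\pi\big((1-k)c_0+kc_2\big)=\frac{1+k}\pi\,(b-b^\star).
\]
The function $J_x$ is nonincreasing, and $c$ changes from positive to negative at $1/k$. Therefore $D(x)\ge\frac12J_x(1/k)D(0)$.

(a) Since $b^\star<b<\beta_0$, we have $\tau>2$, and $D>0$ on $(-1,1)$. So $H>0$ near every point of $\partial\Omega_1\setminus\{0\}$, and in particular $\theta:=H(v_1)>0$ for some real $v_1>2$. Extend $H$ by $0$ on the disk and by $c_2$ on the half-plane. The extension is continuous on $\Omega_0$. It is harmonic off the circle and the line, and has a local minimum at each of their points. Hence it is subharmonic and belongs to $\cU(\mathbf c)$.

Apply Lemma \ref{influence} to $H-\theta$, with the bounds $c_i-\theta$ and with this $\theta$. Then \eqref{VB} reads $V\lesssim1$ and $B\lesssim n^{-\beta_0}$, and Lemma \ref{oracle} gives the clean rate.

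(b) Suppose that $\beta^\star=\beta_0$. Lemma \ref{extremal} provides a continuous $U\in\cU(\mathbf c)$ with $U(1)\ge0$. By the maximum principle, $U=0$ on $\overline\Omega_1\setminus\{0\}$. If $\tau\le2$, then $2\in\overline\Omega_2$, and $0=U(2)\le c_2<0$ is a contradiction. If $\tau>2$, then $U\le H$ on $\Lambda$, and $H<0$ near $2$ because $D(0)<0$. So $U$ has a negative mean on small circles about $2$, while $U(2)=0$. This contradicts subharmonicity and completes the proof.
\end{proof}

\subsection{Comments on the Estimators}
Our first comment is that tuning $\sigma$ cannot remove the bias of MCCR. Take $f^\star=0$ and the noise density $(1-\lambda)\phi_1+\lambda\phi_\tau(\cdot-2)$ with $\tau>1$. For $|u|\le1$ and $y>0$,
\[
|\phi_1(y-u)-\phi_1(y+u)|\le2|u|\phi_1(y)\sinh y\lesssim|u|\,y\phi_\tau(y)\lesssim|u|\big(\phi_\tau(y-2+u)-\phi_\tau(y+2-u)\big).
\]
Let $\psi\ne0$ be bounded, continuous, odd and nonnegative on $(0,\infty)$. Integrating the display against $\psi$ gives $|(\psi*\phi_1)(u)|\lesssim|u|(\psi*\phi_\tau)(2-u)$. So every root of $\E\psi(\varepsilon-u)=0$ has $|u|\gtrsim\lambda$, with a constant that depends only on $\tau$. This covers MCCR and Huber regression at every scale. An influence function with a smaller bias has to change sign on $(0,\infty)$.

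Our second comment is that $b$ need not be known, by Lepski's method \cite{Lepski}. By \eqref{exponent}, $\beta^\star(b)$ is nondecreasing and $1$-Lipschitz, and it is constant for $b\ge\beta_0$. (In Tukey's model the two formulas agree at $b=0$, as $\omega_2(t)\le\omega_2(0)=r$.) Fix a small $\theta>0$. Let $f_j$ be the estimator of Theorem \ref{main}(a) for $b_j=j\theta\le1$ and $\beta=\beta^\star(b_j)-\theta/2$, and put $\eta_j=n^{-\beta^\star(b_j)+\theta}$. Select the largest $j$ such that $f_j$ is within empirical $L^2$ distance $2\eta_i$ of $f_i$ for all $i\le j$.

Inequality \eqref{uniform} also holds for $\zeta(y,u)=u^2$, and so compares empirical and population distances to $f^\star$. For large $n$, with confidence $1-1/n$, every $f_i$ with $b_i\le b$ is thus within empirical distance $\eta_i$ of $f^\star$. The selected index is then at least the largest such $i$. By the triangle inequality, the selected function has squared error $\lesssim n^{-2\beta^\star(b)+4\theta}$.

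\section{Examples}\label{sec4}
The modulus $k$ can be evaluated accurately without computing a conformal map.

\begin{proposition}
For $r=1/\tau<1/2$,
\[
\frac{\pi^2r}{2(1+\pi^2r^2)}\le k\le\frac\pi2\tan(\pi r).
\]
\end{proposition}

\begin{proof}
In $\Lambda$, let $\omega$ be the harmonic measure of the line $\re v=\tau$, and $\omega'$ that of the line together with the imaginary axis. Let $D$ and $D'$ be their inner normal derivatives at $2$. The Poisson formula in the half-plane gives $k=D/D'$.

The functions $H_1=\re(\pi\cot(\pi/v))$ and $H_2=1-2\re(1/v)$ are bounded and harmonic on $\Lambda$, and vanish on the circle. Their normal derivatives at $2$ are $\pi^2/4$ and $1/2$. On the imaginary axis, $H_1=0$ and $H_2=1$. On the line, $w=1/v$ has $\re w>0$ and $|w|\le r$. There $1-2r\le H_2\le1$ and
\[
H_1=\tau-\sum_{j\ge1}\re\frac{2w}{j^2-w^2}\in[\pi\cot(\pi r),\ \tau].
\]
The maximum principle gives $rH_1\le\omega\le H_1\tan(\pi r)/\pi$ and $H_2\le\omega'\le H_2+2r\omega$. Hence $\pi^2r/4\le D\le\frac\pi4\tan(\pi r)$ and $\frac12\le D'\le\frac12+2rD$, and the bounds follow.
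\end{proof}

For Tukey's choice $\sigma_2=3\sigma_1$, we get $0.48<k<0.58$. The critical number of outliers for a location then lies between $n^{0.63}$ and $n^{0.68}$.

The first simulation of \cite{FY} has $\sigma_2=10\sigma_1$, so $0.0492<k<0.0494$. With this ratio, $n^{0.95}$ outliers with arbitrary means leave the parametric rate intact, whereas $n^{0.96}$ destroy it. With a fixed proportion of such outliers, the minimax squared error for a location is $n^{-0.99+o(1)}$.

The second simulation of \cite{FY} has a Gaussian background and Cauchy outliers, so $r=1$ and $\beta^\star=\min\{\beta_0,b\}$. The two settings have the same learning rate when the outliers are centered. With a fixed proportion of shifted outliers, the first still has a nearly clean rate and the second has no polynomial rate.

\section{Conclusion}\label{sec5}
We determined the minimax exponent of regression under mixtures of symmetric stable noise whose outlying components have arbitrary locations. In Tukey's model, the number of harmless outliers exceeds the classical limit by a power of $n$ exactly when the variance ratio is larger than $2$, and its exponent is given by a conformal modulus. A polynomial correction of the correntropy influence function attains these rates.

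Some questions remain open. Outside the range of Theorem \ref{threshold}(a), the risk is determined only up to a factor $n^{o(1)}$. The estimators use $s$, the stability indices, and one-sided bounds on the two scales. We have not addressed their computation, and the constants in the rates may be large.

\end{document}
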